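\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Phib}{\overline{\Phi}}
\newcommand{\pb}{\bar p}
\newcommand{\cb}{\bar c}
\newcommand{\eps}{\varepsilon}

\title{Wealth Dynamics Under Monotone Tests: \\ A Sharp Limit for Talent-Only Admissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian model of Acharya, Arunachaleswaran, Kannan, Roth and Ziani, a Bayesian university sees a score that mixes talent with wealth, and each population's admission rate becomes the mean wealth of its next generation. When the score is linear, a university that values only talent removes all inequality between populations. We determine how far this guarantee extends to scores that are arbitrary deterministic, non-decreasing functions of talent and wealth, for a talent-only university whose bar lies above mean talent.

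The answer is a sharp, explicit threshold $\sigma^*<1/\sqrt{2\pi}$ on the standard deviation $\sigma$ of wealth within a population. If $\sigma\ge\sigma^*$, then under every such test there is at most one fixed point and no population keeps a lead bounded away from zero, although wealth may oscillate. If $\sigma<\sigma^*$, there is a smooth, strictly increasing test with infinitely many attracting fixed points. Both statements come from a differential inequality for the wealth update. We show that every smooth function satisfying it strictly is, locally, the update of a smooth test. We also find the exact worst-case permanent wealth gap over all these tests, and the exact threshold for a per-round subsidy that lets a trailing population catch up under all of them.
\end{abstract}

\section{Introduction}

A university that cares only about talent must still infer talent from evidence that money can improve. If it knows how wealthy each population is, it can discount the scores of wealthier applicants. Whether an initial advantage lasts for generations then depends on how much of it survives this discounting.

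\citet{AAKRZ} study this question in the following model. An applicant has a \emph{type} (talent) $T\sim\cN(0,\gamma^2)$ and an independent \emph{wealth} $W\sim\cN(\mu,\sigma^2)$, where only $\mu$ depends on the applicant's population. The university knows $\mu$, sees the score $S=\beta T+(1-\beta)W$, and admits the applicant if $\E[\alpha T+(1-\alpha)W\mid S]\ge\tau$. The fraction admitted is the population's next mean wealth. One of their main conclusions is that persistent inequality requires $\alpha<1$. When $\alpha=1$ the discounting is perfect and there is a single fixed point, however heavily the score weights wealth.

Perfect discounting is a feature of linear scores. Take $\alpha=\gamma=1$, $\tau=1/2$ and $\sigma=1/10$, and consider a pass/fail exam that requires both above-average talent ($T\ge0$) and enough money to prepare ($W\ge1/4$). The university admits exactly those who pass. The update is $\mu\mapsto\frac12\Phi(10\mu-\frac52)$, where $\Phi$ is the standard Gaussian distribution function, and it has attracting fixed points near $0$ and near $1/2$.

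We ask what talent-only admissions can guarantee if all we know is that the test is \emph{monotone}: the score is a function of $T$ and $W$, and neither ever lowers it. Assume $\alpha=1$ and $\tau>0$, write $\phi=\Phi'$, and let
\[
\sigma^*=\sqrt{\max_{u\in\reals}\ \Big(\phi(u)^2-(\tau/\gamma)^2\,(1-\Phi(u))^2\Big)}.
\]
Our results are as follows.
\begin{enumerate}
\item \textbf{A Guarantee for Every Monotone Test}: A lead in mean wealth is multiplied by at most $\sigma^*/\sigma$ in one generation (Theorem~\ref{thm:upper}). If $\sigma\ge\sigma^*$, there is at most one fixed point, and no population stays ahead of another by a fixed margin.
\item \textbf{A Matching Construction}: The guarantee follows from a differential inequality for the update rule. Every smooth function that satisfies this inequality strictly at a point is, near that point, the update rule of a smooth test with positive partial derivatives (Theorem~\ref{thm:local}). As soon as $\sigma<\sigma^*$, such a test can have infinitely many attracting fixed points (Corollary~\ref{cor:threshold}). Linear tests have at most three fixed points, even when the university values wealth.
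\item \textbf{The Worst Gap and the Subsidy That Closes It}: The largest permanent gap under a monotone test is the largest root of an explicit scalar equation (Theorem~\ref{thm:gap}). As $\sigma\to0$ it tends to the highest admission rate that any test can induce. The same calculation gives the exact threshold for a per-round subsidy that lets the trailing population catch up under every monotone test (Corollary~\ref{cor:subsidy}).
\end{enumerate}
For illustration, $\sigma^*$ is about $0.33$, $0.20$ and $0.03$ when $\tau/\gamma$ is $1/2$, $1$ and $2$.

\subsection{Discussion and Limitations}

We change only the test. Talent has the same distribution in all populations, applicants make no choices, and the university's beliefs are correct. Near any one applicant, each of our smooth tests agrees to first order, up to units, with a linear test with $\beta\in(0,1)$. Inequality persists because the rate at which money substitutes for talent varies across applicants. Our results suggest that ignoring wealth in the objective is a robust remedy when wealth varies widely within each population. When populations are internally homogeneous, its success depends on the test.

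The guarantee for $\sigma\ge\sigma^*$ has three restrictions. It needs $\alpha=1$ exactly, it needs the score to be determined by $(T,W)$, and it rules out a permanent lead without promising convergence. Section~\ref{sec:examples} shows that none of these can be removed, for any $\sigma$. Theorem~\ref{thm:local} is local, and we do not characterize the possible update rules on all of $[0,1]$. The worst gap is attained by a pass/fail test, and we show that smooth tests approach it only in the limit $\sigma\to0$. We also inherit the Gaussian distributions and the absence of a capacity constraint from the original model.

\subsection{Related Work}

Decisions that combine a noisy score with a group prior go back to \citet{Phelps}. In \citet{CL}, identical groups can remain unequal because beliefs affect investment in skills, a channel that is absent here. \citet{MOS} and \citet{HK} study how selection changes populations over many rounds. \citet{FK} study signals that confound natural ability with the ability to game. \citet{GLM} and \citet{LSZ} study how testing policies interact with unequal access and resources.

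Several of our tools are standard. Lemma~\ref{lem:nested} is a form of ``explaining away'' \citep{WH}. Claim~\ref{clm:level} is the classical fact that half-spaces maximize the Gaussian first moment at a given measure, and Lemma~\ref{lem:onestep} is a Neyman--Pearson argument. The bound $\pb$ on admission rates is the value of a Bayesian persuasion problem \citep{KG}. Our construction labels scores by the population for which the university is indifferent about them. This is analogous to the cutoff disclosures that \citet{GS} use for a privately informed receiver.

Apart from \citet{AAKRZ}, two papers are especially close. \citet{ILZ} show that a university can treat equally talented populations unequally when only one of them has a school that signals strategically. Their model has one round and different signaling schemes for different populations, whereas we use one test for all populations and generations. \citet{PSDZ} study meritocratic selection over generations with observed binary types. They obtain lasting disparities by giving the leading group an advantage in producing high types. In our setting the type distribution never changes, and disparities come entirely from inference. We are not aware of earlier guarantees or matching constructions for the class of monotone tests in these dynamics.

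\section{Preliminaries}

Let $\Phib=1-\Phi$. For a standard Gaussian $X$, write
\[
h(c)=\E[X\mid X\ge c]=\phi(c)/\Phib(c).
\]
The function $h$ increases strictly from $0$ to $\infty$, and $h(c)>c$. Let $I(p)=\phi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. Then $I(p)/p=h(c)$ when $p=\Phib(c)$.

\begin{claim}\label{clm:level}
Let $X,Y$ be independent standard Gaussians and let $A$ be an event of probability $p$. Then $\E[X\one_A]^2+\E[Y\one_A]^2\le I(p)^2$.
\end{claim}

\begin{proof}
We may assume $p=\Phib(c)$ with $c$ finite. For a unit vector $(e_1,e_2)$, the variable $Z=e_1X+e_2Y$ is standard Gaussian, so $\E[Z\one_A]\le\E[(Z-c)^+]+cp=\phi(c)=I(p)$. Now maximize over the unit vector.
\end{proof}

\section{Model}

In a population with mean wealth $\mu$, the type $T\sim\cN(0,\gamma^2)$ and the wealth $W\sim\cN(\mu,\sigma^2)$ are independent, with $\gamma,\sigma>0$. We write $\Pr_\mu$ and $\E_\mu$ for this distribution. All populations take the same test $S=g(T,W)$.

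\begin{definition}[Tests]
A \emph{monotone test} is a Borel function $g:\reals^2\to\reals$ that is non-decreasing in each argument. A \emph{smooth test} is a $C^\infty$ function $g$ whose two partial derivatives are positive everywhere.
\end{definition}

\begin{assumption}
The university values only type ($\alpha=1$), and its threshold satisfies $\tau>0$.
\end{assumption}

The university knows $g$ and $\mu$. The admission event and the update rule are
\[
A_\mu=\{\E_\mu[T\mid S]\ge\tau\},\qquad f(\mu)=\Pr_\mu(A_\mu).
\]
The measures $\Pr_\mu$ all have the same null sets, so the choice of conditional expectation does not matter. Population $i$ starts at $\mu_i^0\in[0,1]$ and follows $\mu_i^{t+1}=f(\mu_i^t)$. A fixed point of $f$ is \emph{attracting} if all trajectories that start near it converge to it.

\begin{definition}[Permanent gap]
The \emph{permanent gap} of a test is the supremum of $\liminf_{t\to\infty}(\mu_2^t-\mu_1^t)$ over $\mu_1^0,\mu_2^0\in[0,1]$.
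\end{definition}

Two fixed points $z<z'$ give a permanent gap of at least $z'-z$. A linear test has constant $f$, so its permanent gap is $0$.

Throughout, $X=T/\gamma$ and $\theta=\tau/\gamma$. Let $\cb<\theta$ solve $h(\cb)=\theta$, and let $\pb=\Phib(\cb)$. Then $I(p)\ge\theta p$ exactly when $p\le\pb$. Define
\[
J(p)=\sqrt{I(p)^2-\theta^2p^2}\quad(0\le p\le\pb),\qquad \sigma^*=\max_{0\le p\le \pb}J(p).
\]
This agrees with the formula in the introduction, and $0<\sigma^*<1/\sqrt{2\pi}$. The function $J$ vanishes at both endpoints and $J^2$ is analytic between them, so $J=\sigma^*$ at only finitely many points.

\section{Wealth Dynamics Under Monotone Tests}\label{sec:dynamics}

We first bound how quickly the update rule can increase. We then show that the bound is the only local constraint, up to the case of equality, and deduce the threshold.

\subsection{Bounding the Wealth Update Rule}

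Under a monotone test, a given score is never better news about an applicant from a wealthier population.

\begin{lemma}\label{lem:nested}
For every monotone test and all $x<y$, we have $\E_y[T\mid S]\le\E_x[T\mid S]$ almost surely. Hence $A_y\subseteq A_x$ up to a null set.
\end{lemma}

The proof is in Appendix~\ref{app:nested}. By the lemma, a wealthier population can gain only by placing more applicants in a set of scores that is also accepted from the poorer one. That set must be correlated with type in order to be accepted, and this limits how correlated it can be with wealth.

\begin{theorem}\label{thm:upper}
For every monotone test, $f\le\pb$. Moreover, if $x<y$ and $f(x)<f(y)$, then
\begin{equation}\label{eq:upper}
\sigma\int_{f(x)}^{f(y)}\frac{dp}{J(p)}\le y-x .
\end{equation}
In particular, $f(y)-f(x)\le\frac{\sigma^*}{\sigma}(y-x)$ for all $x<y$, and $f'\le J(f)/\sigma$ wherever $f$ is differentiable.
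\end{theorem}

\begin{proof}
Fix $y$, and set $A=A_y$ and $q(\mu)=\Pr_\mu(A)$. Let $\mu\le y$. The event $A$ is determined by $S$ and is contained in $A_\mu$, so
\[
\E_\mu[X\one_A]\ge\theta\, q(\mu).
\]
Differentiating the Gaussian density gives $\sigma q'(\mu)=\E_\mu[Y\one_A]$, where $Y=(W-\mu)/\sigma$. By Claim~\ref{clm:level},
\[
\theta^2q(\mu)^2+\sigma^2q'(\mu)^2\le I(q(\mu))^2 .
\]
Thus $q\le\pb$ and $\sigma q'\le J(q)$ on $(-\infty,y]$. In particular $f(y)=q(y)\le\pb$. For $\eta>0$, integrating $\sigma q'/(J(q)+\eta)\le1$ over $[x,y]$ gives
\[
\sigma\int_{q(x)}^{q(y)}\frac{dp}{J(p)+\eta}\le y-x.
\]
Lemma~\ref{lem:nested} gives $q(x)\le f(x)$, so letting $\eta\to0$ proves~\eqref{eq:upper}. The last two statements follow by bounding $J$ by its maximum on $[f(x),f(y)]$.
\end{proof}

\subsection{Realizing a Prescribed Update Rule}

Our main construction is a converse to Theorem~\ref{thm:upper}.

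\begin{theorem}\label{thm:local}
Let $z\in(0,1)$, and let $F$ be a $C^\infty$ function near $z$ such that
\[
0<F(z)<\pb\qquad\text{and}\qquad F'(z)<J(F(z))/\sigma .
\]
Then there is a smooth test whose update rule equals $F$ on a neighborhood of $z$.
\end{theorem}

\begin{proof}[Proof Sketch]
Equality in the proof of Theorem~\ref{thm:upper} requires the admitted set to be a half-plane whose \emph{average} type is $\tau$. Under a linear test the university would reject the lowest scores in that half-plane. We must therefore divide it into level curves each of which is acceptable on its own.

Removing the very poorest applicants turns the half-plane into a wedge. One edge of the wedge holds poor applicants of high type, and the other holds wealthier applicants of lower average type. As we move both edges inward, their relative speed sets the posterior mean of the applicants who leave, and their total speed sets how many leave. These two controls let us make each score break even at a prescribed $\mu$ and give that population the admission rate $F(\mu)$. Rounding the corner of the wedge makes the test smooth. Appendix~\ref{app:local} contains the complete proof.
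\end{proof}

\subsection{Fixed Points and the Threshold}

\begin{corollary}\label{cor:threshold}
\leavevmode
\begin{enumerate}
\item If $\sigma\ge\sigma^*$, every monotone test has permanent gap $0$, and hence at most one fixed point.
\item If $\sigma<\sigma^*$, there is a smooth test with infinitely many attracting fixed points. There is also a smooth test with a whole interval of fixed points.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\sigma\ge\sigma^*$, and suppose that $d_t=\mu_2^t-\mu_1^t\ge\eta>0$ for all large $t$. By~\eqref{eq:upper},
\[
d_t-d_{t+1}\ge\int_{\mu_1^{t+1}}^{\mu_2^{t+1}}\min\Big\{1,\frac{\sigma^*}{J(p)}-1\Big\}\,dp .
\]
The integrand is positive almost everywhere. By compactness, its integral over intervals of length $\eta$ in $[0,\pb]$ is bounded below by a positive constant. So $d_t\to-\infty$, a contradiction.

Let $\sigma<\sigma^*$, and choose $z\in(0,\pb)$ with $J(z)=\sigma^*$. Theorem~\ref{thm:local} applies to every smooth $F$ with $F(z)=z$ and $F'(z)=1$. The choice $F(\mu)=\mu$ gives an interval of fixed points. The choice
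\[
F(\mu)=\mu+e^{-1/(\mu-z)^2}\sin\frac1{\mu-z},\qquad F(z)=z,
\]
gives the fixed points $z+1/(j\pi)$ for all large $j$. For even $j$ the derivative there is $1-j^2\pi^2e^{-j^2\pi^2}\in(0,1)$, so these are attracting.
\end{proof}

\subsection{The Largest Permanent Gap}

The fixed points just constructed lie close together. To find how far apart populations can remain, let $X,Y$ be independent standard Gaussians and define, for $\delta\ge0$,
\begin{equation}\label{eq:psi}
L_\delta=e^{-\delta Y-\delta^2/2},\qquad
\Psi(\delta)=\inf_{\lambda\ge0}\ \E\Big[\big(1-L_\delta+\lambda(X-\theta)\big)^+\Big].
\end{equation}
We have $\Psi(0)=0$. The function $\Psi$ is continuous because $|\Psi(\delta)-\Psi(\delta')|\le\E|L_\delta-L_{\delta'}|$.

\begin{lemma}\label{lem:onestep}
Let $\delta>0$. Every monotone test satisfies $f(y)-f(y-\sigma\delta)\le\Psi(\delta)$ for all $y$. Conversely, there are a monotone pass/fail test and a point $y\in(0,\pb\,]$ with
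\[
f(y)=y\qquad\text{and}\qquad f(y-\sigma\delta)=y-\Psi(\delta).
\]
In particular, $\Psi\le\pb$.
\end{lemma}

\begin{proof}
Put $x=y-\sigma\delta$ and $Y=(W-y)/\sigma$, so that $d\Pr_x/d\Pr_y=L_\delta$. We use Lemma~\ref{lem:nested} and then $\E_y[(X-\theta)\one_{A_y}]\ge0$. For every $\lambda\ge0$,
\[
f(y)-f(x)\le\E_y[(1-L_\delta)\one_{A_y}]\le\E_y\big[(1-L_\delta+\lambda(X-\theta))^+\big].
\]

For the converse, consider the event $E_\lambda=\{1-L_\delta+\lambda(X-\theta)\ge0\}$ for standard Gaussians $X,Y$. The quantity $\E[(X-\theta)\one_{E_\lambda}]$ is continuous in $\lambda$. It is negative at $\lambda=0$, where $E_0$ is independent of $X$, and it tends to $\E[(X-\theta)^+]>0$ as $\lambda\to\infty$. Choose $\lambda>0$ at which it vanishes. Set $y=\Pr(E_\lambda)$, and let an applicant pass if $E_\lambda$ holds with $Y=(W-y)/\sigma$. This test is monotone.

A pass is admitted at $y$ by the choice of $\lambda$, and at $x$ by Lemma~\ref{lem:nested}. A fail is never admitted: given $W$, it says that $T$ lies below a cutoff, so its posterior mean is at most $0<\tau$. Therefore $f(y)=y$, which gives $y\le\pb$, and
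\[
f(y)-f(x)=\E[(1-L_\delta)\one_{E_\lambda}]=\E\big[(1-L_\delta+\lambda(X-\theta))^+\big]\ge\Psi(\delta).
\]
Equality holds by the first part.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $\Gamma$ be the largest $d\in[0,1]$ with $d=\Psi(d/\sigma)$.
\begin{enumerate}
\item The maximum permanent gap over monotone tests is $\Gamma$. We have $\Gamma\le\pb$, and $\Gamma>0$ if and only if $\sigma<\sigma^*$. In that case the maximum is attained at two fixed points of a test of the form ``pass if $T\ge c_1+c_2e^{-\Gamma W/\sigma^2}$'' with $c_2>0$.
\item For every $\eta>0$ and all sufficiently small $\sigma$, some smooth test has permanent gap at least $\pb-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Psi\le\pb<1$, continuity gives $\Psi(d/\sigma)<d$ on $(\Gamma,1]$. Suppose that a lead $d_t$ stays in $[\Gamma+\eta,1]$ for all large $t$. Then $d_{t+1}\le\Psi(d_t/\sigma)$ forces it to fall by a fixed positive amount in each round, which is impossible. So no permanent gap exceeds $\Gamma$. If $\Gamma>0$, Lemma~\ref{lem:onestep} with $\delta=\Gamma/\sigma$ gives a test of the stated form with fixed points $y$ and $y-\Gamma$. Corollary~\ref{cor:threshold} then determines when $\Gamma>0$. The second part is proved in Appendix~\ref{app:gap}.
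\end{proof}

The worst test has a simple reading. It imposes a penalty for poverty, and the penalty fades exponentially as wealth grows.

\section{Interventions and the Limits of the Guarantee}

We now consider a designer who knows the model's parameters but knows nothing about the test except that it is monotone.

\subsection{Changing the Threshold}

By~\eqref{eq:psi}, $\Psi$ is non-increasing in $\theta$. Lowering $\tau$ therefore never reduces the worst-case gap $\Gamma$. It strictly increases $\sigma^*$, which tends to $1/\sqrt{2\pi}$ as $\tau\to0$. So the guarantee of Corollary~\ref{cor:threshold} holds for all positive thresholds if and only if $\sigma\ge1/\sqrt{2\pi}$.

\subsection{Subsidies That Work for Every Monotone Test}

\citet[Claim 8]{AAKRZ} identify the per-round subsidy needed to escape the trap of a given update rule. The following counterpart does not depend on the test. While $d_t=\mu_2^t-\mu_1^t$ is positive, the designer pays the trailing population $C$, or the whole difference if that is smaller:
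\[
\mu_1^{t+1}=f\big(\mu_1^t+\min\{C,d_t\}\big),\qquad \mu_2^{t+1}=f(\mu_2^t).
\]

\begin{corollary}\label{cor:subsidy}
Let $\sigma<\sigma^*$ and $\Delta^*=\max_{0\le d\le1}\big(\Psi(d/\sigma)-d\big)$. Then $\Delta^*>0$. If $C>\Delta^*$, then under every monotone test $d_t\le0$ for some $t\le\lceil1/(C-\Delta^*)\rceil$. If $0\le C\le\Delta^*$, there are a monotone test and initial wealths for which $d_t$ is a positive constant.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:local} gives an update rule with slope greater than $1$ at some point, so $\Delta^*>0$ by Lemma~\ref{lem:onestep}.

Let $C>\Delta^*$. If $0<d_t\le C$, then $d_{t+1}=0$. If $d_t>C$, then $d_{t+1}\le\Psi((d_t-C)/\sigma)\le d_t-(C-\Delta^*)$. Since $d_0\le1$, the time bound follows.

Let $0\le C\le\Delta^*$. By continuity there is $e>0$ with $\Psi(e/\sigma)=e+C$. Take the test and the point $y$ from Lemma~\ref{lem:onestep} with $\delta=e/\sigma$. Start at $\mu_2^0=y$ and $\mu_1^0=f(y-e)=y-e-C$. Neither population ever moves.
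\end{proof}

\subsection{Why the Restrictions Are Needed}\label{sec:examples}

Each of the following examples works for every $\sigma>0$ and $\tau>0$.

\begin{example}[Any weight on wealth]
Suppose that the university values $D=\alpha T+(1-\alpha)W$ with $\alpha<1$. Let $c_0$ solve $\E_0[D\mid D\ge c_0]=\tau$, and let $p_0=\Pr_0(D\ge c_0)$. Pick $\mu_0\in(0,p_0)$ with $(1-\alpha)\mu_0<\tau$, and let $c$ solve $\E_{\mu_0}[D\mid D\ge c]=\tau$. This conditional mean increases strictly in both the mean wealth and the cutoff, so $c<c_0<\tau$. Under the monotone test ``pass if $D\ge c$'', a fail is always rejected and a pass is admitted exactly when $\mu\ge\mu_0$. Hence $f=0$ on $[0,\mu_0)$ and $f\ge p_0$ on $[\mu_0,1]$. The permanent gap is at least $p_0$, which tends to $\pb$ as $\alpha\to1$.
\end{example}

\begin{example}[Hidden randomness]
Let $\alpha=1$. With probability $1-\eta$, an applicant passes if $X\ge c$. With probability $\eta$, the applicant passes if $X\ge\theta$ and $W\ge0$. The university does not learn which of these two monotone tests was used. Writing $H(c)=\phi(c)-\theta\Phib(c)$, we have
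\[
\E_\mu[(X-\theta)\one_{\mathrm{pass}}]=(1-\eta)H(c)+\eta H(\theta)\Phi(\mu/\sigma),
\]
which increases strictly in $\mu$. Since $H(\cb)=0$ and $H(-\infty)=-\theta$, for small $\eta$ some $c<\cb$ makes it vanish at $\mu=\pb/2$. A fail has posterior mean at most $0$. So $f=0$ below $\pb/2$, and $f\ge(1-\eta)\pb$ from $\pb/2$ on. The permanent gap is at least $(1-\eta)\pb$.
\end{example}

\begin{example}[Oscillation]
Let $\alpha=1$, and let an applicant pass if $T+W\ge c$. With $s^2=\gamma^2+\sigma^2$, a pass has posterior mean $(\gamma^2/s)\,h((c-\mu)/s)$, which decreases strictly in $\mu$. Choose $c$ so that this equals $\tau$ at $\mu=\mu_0>0$. Then $f=0$ above $\mu_0$, and $f\ge f(0)$ on $[0,\mu_0]$. As $\mu_0\to0$, the value $f(0)$ has a positive limit, so $f(0)>\mu_0$ for small $\mu_0$. Every trajectory then ends up alternating between $0$ and $f(0)$. Two populations that are out of phase exchange the lead forever.
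\end{example}

\appendix

\section{Omitted Proofs for Section~\ref{sec:dynamics}: Monotone Tests}

\subsection{Proof of Lemma~\ref{lem:nested}}\label{app:nested}

Whenever the set $\{t:g(t,w)=s\}$ is nonempty, it is an interval with endpoints
\[
\inf\{t:g(t,w)\ge s\}\qquad\text{and}\qquad\sup\{t:g(t,w)\le s\}.
\]
Both endpoints are Borel in $(s,w)$ and non-increasing in $w$. Let $M(s,w)$ be the mean of $T$ conditioned on this interval, or its only point if the interval is degenerate. The mean of a truncated Gaussian is non-decreasing in both endpoints. So $M(s,\cdot)$ is non-increasing where it is defined.

For fixed $w$, only countably many of these intervals are non-degenerate, and outside them the score determines $T$. Since $T$ and $W$ are independent, $\E_\mu[T\mid S,W]=M(S,W)$ for every $\mu$.

The likelihood ratio $L=d\Pr_y/d\Pr_x$ is an increasing function of $W$. Conditionally on $S$, the variables $M=M(S,W)$ and $L$ are therefore oppositely monotone functions of $W$. Both are square integrable, and their conditional covariance is non-positive by Chebyshev's association inequality. By Bayes' rule,
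\[
\E_y[T\mid S]=\frac{\E_x[ML\mid S]}{\E_x[L\mid S]}\le\E_x[M\mid S]=\E_x[T\mid S].
\]

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $Y=(W-z)/\sigma$ and write $\mu=z+\sigma m$, so that $Y\sim\cN(m,1)$. In the rest of the appendix we index probabilities and expectations by $m$. Fix $k>0$, to be chosen later, and put $U=X+kY$.

\paragraph{Rounded wedges} For $\zeta=(a,v,\eps)\in\reals^3$, define
\[
B(b;\zeta)=a+v+\sqrt{(b+a-v)^2+\eps^2},\qquad
Q_\zeta=\{U+Y\ge B(U-Y;\zeta)\}.
\]
Equivalently, $Q_\zeta=\{U\ge v,\ Y\ge a,\ 4(U-v)(Y-a)\ge\eps^2\}$. This is a wedge when $\eps=0$, and it is bounded by a branch of a hyperbola when $\eps>0$. Let
\[
P(\zeta,m)=\Pr_m(Q_\zeta),\qquad V(\zeta,m)=\E_m[(X-\theta)\one_{Q_\zeta}].
\]
Subscripts on $P$ and $V$ denote partial derivatives, and $\nabla$ is the gradient in $\zeta$.

Write $P$ and $V$ as integrals in the coordinates $U+Y$ and $b=U-Y$. The function $B$ is Lipschitz in $\zeta$, uniformly in $b$. At each $\zeta$, its gradient is continuous for all but at most one value of $b$. By dominated convergence, $P$ and $V$ are $C^1$ on $\reals^4$. Where $\eps>0$, all derivatives of $B$ are bounded uniformly in $b$ and locally uniformly in $\zeta$, so $P$ and $V$ are $C^\infty$ there.

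\paragraph{From paths to tests} Consider the open convex cone
\[
\cK=\big\{(\dot a,\dot v,\dot\eps):\ \dot a>0,\ \dot v>0,\ |\dot\eps|<2\sqrt{\dot a\dot v}\big\}.
\]
Call a velocity $\dot\zeta\in\cK$ at $\zeta$ \emph{good at $m$} if $\nabla V(\zeta,m)\cdot\dot\zeta<0$, and \emph{bad at $m$} if $\nabla V(\zeta,m)\cdot\dot\zeta>0$. A \emph{sweep} is a $C^\infty$ path $\zeta:\reals\to\reals^3$ with all velocities in $\cK$, with $0<\eps\le1$, and with
\begin{equation}\label{eq:limits}
a+v\to\infty\ \text{ as }s\to\infty,\qquad a,v\to-\infty\ \text{ as }s\to-\infty.
\end{equation}

\begin{claim}\label{clm:sweep}
Every sweep defines a smooth test with $\{S\ge s\}=Q_{\zeta(s)}$. Under this test, the score $s$ is admitted at $m$ if $\dot\zeta(s)$ is good at $m$, and rejected if it is bad at $m$. Moreover, at any point with $\eps>0$, a velocity in $\cK$ that is not bad at $m$ is good at every $m'<m$, and one that is not good at $m$ is bad at every $m'>m$.
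\end{claim}

\begin{proof}
Let $\eps>0$ and $r=(b+a-v)/\sqrt{(b+a-v)^2+\eps^2}\in(-1,1)$. For $\dot\zeta\in\cK$, the AM--GM inequality gives
\[
\nabla B\cdot\dot\zeta=(1+r)\dot a+(1-r)\dot v+\sqrt{1-r^2}\,\dot\eps
\ \ge\ \sqrt{1-r^2}\,\big(2\sqrt{\dot a\dot v}-|\dot\eps|\big)>0 .
\]
Also $a+v\le B\le\max\{2a+b,\,2v-b\}+\eps$. By~\eqref{eq:limits}, the map $s\mapsto B(b;\zeta(s))$ is therefore an increasing diffeomorphism of $\reals$. Define $S$ by $U+Y=B(U-Y;\zeta(S))$. By the implicit function theorem $S$ is $C^\infty$, and
\[
(\nabla B\cdot\dot\zeta)\,dS=(1-r)\,(dX+k\,dY)+(1+r)\,dY .
\]
So both partial derivatives of $S$ are positive, and $\{S\ge s\}=Q_{\zeta(s)}$. Differentiating $P(\zeta(s),m)$ and $V(\zeta(s),m)$ in $s$ gives
\[
\E_m[X\mid S=s]-\theta=\frac{\nabla V\cdot\dot\zeta}{\nabla P\cdot\dot\zeta}.
\]
The denominator is negative, which proves the statement about admissions.

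For any $\zeta$ with $\eps>0$ and any $\dot\zeta\in\cK$, this ratio is the mean of $X-\theta$ under a probability measure with positive density on the boundary of $Q_\zeta$. The measure depends on $m$ only through a tilt by $e^{mY}$. The derivative of the ratio in $m$ is thus the covariance of $X$ and $Y$ under that measure. Along the boundary $X$ is a strictly decreasing function of $Y$, so the covariance is negative. This proves the last statement.
\end{proof}

Our paths will first be piecewise smooth, with finitely many corners. Mollifying a path in a small enough neighborhood of a corner produces velocities arbitrarily close to the segment between the two one-sided velocities. Lying in $\cK$, being good at $m$, and being bad at $m$ are open conditions on $(\zeta,\dot\zeta)$ that are convex in $\dot\zeta$. We can therefore \emph{round} a corner while keeping any of these properties that both one-sided velocities have.

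\paragraph{The two edges of a wedge} Let $\eps=0$. In this plane $P$ and $V$ are smooth functions of $(a,v,m)$, and $P_a,P_v<0$. Let $R=\theta+V/P$ be the mean of $X$ on the wedge.

The mean of $X$ on the slice $Y=y$ of the wedge is $h(v-ky)$, which decreases strictly in $y$. Let $\rho(u)$ be the mean of $X$ on the slice $U=u$. On that slice, $X$ is a Gaussian with mean $(u-km)/(1+k^2)$ and variance $k^2/(1+k^2)$, conditioned on $X\le u-ka$. Hence $\rho$ increases strictly, and
\begin{equation}\label{eq:rho}
\rho(v)<\min\Big\{\frac{v-km}{1+k^2},\ v-ka\Big\}.
\end{equation}
Moving an edge inward removes the corresponding slice, so
\begin{equation}\label{eq:edges}
V_a=\big(h(v-ka)-\theta\big)P_a,\qquad V_v=\big(\rho(v)-\theta\big)P_v .
\end{equation}
Averaging over each family of slices gives $\rho(v)<R<h(v-ka)$. It follows that
\begin{equation}\label{eq:R}
R_a=\big(h(v-ka)-R\big)\frac{P_a}{P}<0,\qquad R_v=\big(\rho(v)-R\big)\frac{P_v}{P}>0 .
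\end{equation}

The next claim divides the inside of a suitable rounded wedge into admitted scores, and the outside into rejected scores.

\begin{claim}\label{clm:extend}
Let $\zeta_0=(a_0,v_0,0)$ and $m_-<m_+$ satisfy
\[
\text{\emph{(i)} } V(\zeta_0,m_+)>0,\qquad
\text{\emph{(ii)} } V_v((a_0,v,0),m_-)>0\ \text{ for all }v\le v_0 .
\]
Then $\zeta_0$ has an open neighborhood $N$ with the following property. Every $\zeta_1\in N$ with positive third coordinate is the start of a \emph{forward path} on $[0,\infty)$ whose velocities are good at $m_+$. It is also the end of a \emph{backward path} on $(-\infty,0]$ whose velocities are bad at $m_-$. Both paths are piecewise smooth with at most one corner, have $0<\eps\le1$, and have the limits in~\eqref{eq:limits}.
\end{claim}

\begin{proof}
We first build the paths from $\zeta_0$ inside the plane $\eps=0$.

For the forward path, take $m=m_+$ and follow the vector field $(R_v,-R_a,0)/(R_v-R_a)$. By~\eqref{eq:R}, its first two components are positive and sum to $1$. So the solution exists for all $s\ge0$, and $a+v\to\infty$. Along it $R$ is constant, and $R>\theta$ by (i). Thus $dV/ds=(R-\theta)\,dP/ds<0$.

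For the backward path, take $m=m_-$ and choose $v_*<v_0$ with $v_*-ka_0<\cb$. By (ii) and compactness, for small $\eta>0$ the segment from $(a_0-\eta,v_*,0)$ to $\zeta_0$ has bad velocity throughout. We may also assume $v_*-k(a_0-\eta)<\cb$. Precede this segment by the ray that arrives with velocity $(1,k,0)$. On that ray $v-ka$ is a constant below $\cb$. Hence $h(v-ka)<\theta$, and $\rho(v)<\cb<\theta$ by~\eqref{eq:rho}. By~\eqref{eq:edges}, $V_a$ and $V_v$ are both positive, so the velocity is bad. Both $a$ and $v$ tend to $-\infty$ as $s\to-\infty$.

We now leave the plane. Since $V$ is $C^1$ and all the inequalities are strict, there is a positive continuous function $\kappa(s)$ such that they survive any perturbation that changes position and velocity at time $s$ by less than $\kappa(s)$. On each half-line, replace $\eps=0$ by a smooth function $e$ with $e(0)=0$, with $0<e(s)\le1/2$ for $s\ne0$, and with $|e|+|e'|<\kappa/2$. Such a function is obtained from a partition of unity with small enough coefficients. Finally add $\chi(s)(\zeta_1-\zeta_0)$, where $\chi$ is a fixed smooth, compactly supported function with $0\le\chi\le1$ and $\chi(0)=1$. For $\zeta_1$ close enough to $\zeta_0$, the total perturbation is below $\kappa$ and $0<\eps\le1$ everywhere.
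\end{proof}

\paragraph{Choosing the starting wedge} Let $G(m)=F(z+\sigma m)$ and $p=G(0)$. By hypothesis, $0<p<\pb$ and $G'(0)<J(p)$. Write $p=\Phib(c)$. At $m=0$, the half-plane $\{U\ge v\}$ with $v=c\sqrt{1+k^2}$ has
\[
P=p,\qquad V=\frac{I(p)}{\sqrt{1+k^2}}-\theta p,\qquad P_m=\frac{k\,I(p)}{\sqrt{1+k^2}} .
\]
Since $h(c)=I(p)/p>\theta$, there is $k^*>0$ with $\sqrt{1+(k^*)^2}=h(c)/\theta$. At $k=k^*$ we have $V=0$, $P_m=J(p)$ and $v/(1+k^2)=\theta c/h(c)<\theta$. Fix $k$ slightly below $k^*$. Then
\begin{equation}\label{eq:base}
P=p,\qquad V>0,\qquad P_m>G'(0),\qquad \frac{v}{1+k^2}<\theta .
\end{equation}
As $a\to-\infty$, the values of $P$, $V$ and $P_m$ for the wedge converge to those for the half-plane, locally uniformly in $v$. Taking $a_0$ very negative and adjusting $v$ slightly gives a wedge $\zeta_0=(a_0,v_0,0)$ that satisfies~\eqref{eq:base} at $m=0$.

At this wedge $h(v_0-ka_0)>R>\theta$, and $\rho(v_0)<\theta$ by~\eqref{eq:rho}. By~\eqref{eq:edges}, the following inequalities hold at $(\zeta_0,0)$, and therefore on a neighborhood of it in $\reals^4$:
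\begin{equation}\label{eq:signs}
P_a<0,\qquad P_v<0,\qquad V_a<0<V_v,\qquad P_m>G'(m).
\end{equation}
Choose $m_+=-m_->0$ so small that $V(\zeta_0,m_+)>0$ and $(v_0-km_-)/(1+k^2)<\theta$. By~\eqref{eq:rho} and~\eqref{eq:edges}, Claim~\ref{clm:extend} applies and gives a neighborhood $N$. Since $P_v<0$, the implicit function theorem gives points $\zeta_1=(a_0,v_1,\eps_1)$ arbitrarily close to $\zeta_0$ with $\eps_1>0$ and $P(\zeta_1,0)=p$. Fix one that lies in $N$ and satisfies~\eqref{eq:signs} at $m=0$.

\paragraph{Prescribing the update rule} Solve the smooth differential equation
\[
\dot\zeta(s)=\frac{G'(s)-P_m}{P_aV_v-P_vV_a}\ \big(V_v,\,-V_a,\,0\big),\qquad\zeta(0)=\zeta_1,
\]
where all partial derivatives are evaluated at $(\zeta(s),s)$. Choose $s_0\in(0,m_+)$ so that on $[-s_0,s_0]$ the solution exists, stays in $N$, and satisfies~\eqref{eq:signs} with $m=s$. The numerator and denominator of the fraction are both negative, so $\dot\zeta(s)\in\cK$. By construction,
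\[
\nabla V(\zeta(s),s)\cdot\dot\zeta(s)=0\qquad\text{and}\qquad\frac{d}{ds}P(\zeta(s),s)=G'(s).
\]
By the first identity and Claim~\ref{clm:sweep}, $\dot\zeta(s)$ is good at every $m<s$ and bad at every $m>s$. The second identity gives $P(\zeta(s),s)=G(s)$.

Use Claim~\ref{clm:extend} to attach a forward path at $\zeta(s_0)$ and a backward path at $\zeta(-s_0)$. By Claim~\ref{clm:sweep}, every velocity at a time $s>s_0/2$ is good at $s_0/2$, and every velocity at a time $s<-s_0/2$ is bad at $-s_0/2$. Round the corners, keeping these properties and leaving the path unchanged on $[-s_0/2,s_0/2]$. The result is a sweep, so it defines a smooth test.

Let $|m|<s_0/2$. At $m$, every score above $m$ is admitted and every score below $m$ is rejected. Hence
\[
f(z+\sigma m)=\Pr_m(S\ge m)=P(\zeta(m),m)=G(m)=F(z+\sigma m),
\]
which proves the theorem.

\subsection{Proof of the Second Part of Theorem~\ref{thm:gap}}\label{app:gap}

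It suffices to obtain a gap of $\pb-5\eta$ for each $0<\eta<\pb/12$. Choose $c\in(\cb,\theta)$ with $\Phib(c)>\pb-\eta$. We use the notation of Appendix~\ref{app:local} with
\[
z=\pb/2,\qquad m_-=-z/\sigma,\qquad m_+=(1-z)/\sigma,\qquad\zeta_0=(0,c,0).
\]
Fix $\sigma$. As $k\to0$, uniformly for $m\in[m_-,m_+]$,
\[
P(\zeta_0,m)\to\Phib(c)\Phi(m),\qquad V(\zeta_0,m)\to(h(c)-\theta)\,\Phib(c)\Phi(m)>0 .
\]
So condition (i) of Claim~\ref{clm:extend} holds for small $k$. Condition (ii) holds because~\eqref{eq:rho} gives $\rho(v)<v\le c<\theta$ for all $v\le c$.

Join the backward and forward paths at a point $\zeta_1$ near $\zeta_0$. Round the corner of the backward path, keeping its velocities bad at $m_-$. Round the junction within a time interval $[-s_1,s_1]$, keeping the velocities in $\cK$. This gives a sweep. By Claim~\ref{clm:sweep}, at every $m\in[m_-,m_+]$ the scores above $s_1$ are admitted and the scores below $-s_1$ are rejected. The admission rate therefore lies between $P(\zeta(s_1),m)$ and $P(\zeta(-s_1),m)$. Choosing $k$, then $|\zeta_1-\zeta_0|$, then $s_1$ small enough gives a smooth test with
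\[
\Big|f(\mu)-\Phib(c)\,\Phi\Big(\frac{\mu-\pb/2}{\sigma}\Big)\Big|\le\eta\qquad\text{for all }\mu\in[0,1].
\]
Now let $\sigma$ be small enough that $\Phib(\pb/(4\sigma))\le\eta$. Then $f\le2\eta$ on $[0,\pb/4]$ and $f\ge\pb-3\eta$ on $[3\pb/4,1]$, so both intervals are invariant. Populations that start at $0$ and $1$ differ by at least $\pb-5\eta$ in every generation.

\end{document}
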